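# An equality constrained phase can make a sequential quadratic programming algorithm converge to a nonstationary point

Claude

*Autonomous unpublished manuscript*

The SQP+ algorithm of Morales, Nocedal and Wu adds an equality constrained quadratic programming (EQP) phase to a classical sequential quadratic programming (SQP) method with damped BFGS updating. It is shown that this addition can cause failure. For any stopping tolerance below one, a $C^3$-open set of nonconvex problems in four variables is constructed, with linearly independent active constraint gradients at all feasible points. From an open set of starting points SQP+ converges to a feasible nonstationary point, whereas the same algorithm without the EQP phase meets the stopping test. A second example, with two tangent constraints, shows that SQP+ also fails on a strongly convex program with quadratic data and a strictly feasible point. In both examples, every hypothesis of the original convergence theorem holds except boundedness of the Hessian approximations. For convex programs with bounded iterates, that hypothesis is shown to be unnecessary if the update does not use the EQP multipliers.

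*Keywords:* constrained optimization; sequential quadratic programming; global convergence; multiplier estimates.

## 1. Introduction

Two-phase SQP methods use second derivatives without solving indefinite inequality constrained subproblems. A convex inequality constrained quadratic program (IQP) selects a working set, and an EQP step is then computed with the exact Hessian of the Lagrangian; see Gould & Robinson (2010) and Morales *et al.* (2012). In the SQP+ algorithm of the latter paper, the EQP step is accepted only if it achieves the decrease required of the full IQP step. One therefore expects the second phase to do no harm, and Morales *et al.* prove global convergence assuming, among other things, that the IQP matrices $B_k$ are bounded.

In their implementation, however, $B_k$ is updated using the EQP multipliers, which the acceptance test does not control. In this paper we show that this feedback can stop the iteration at a nonstationary point. Our main result, Theorem 3.5, gives an open set of problems on which SQP+ fails although the classical method that it extends terminates successfully. Thus the bound on $B_k$ cannot be removed from the theory, even for generic problems.

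Several failures of related methods are known. Chamberlain (1979) gives examples of cycling in variable metric SQP methods. Wächter & Biegler (2000) show that a class of interior methods can converge to infeasible nonstationary points, and Sporre & Forsgren (2002) relate such failures to divergence of the multipliers. Byrd *et al.* (2004) study the attraction of line search Newton methods to singular nonstationary points. In our examples the limit is feasible, the line search never backtracks and the penalty parameter is constant.

For unconstrained quasi-Newton methods, counterexamples are given by Dai (2002), Mascarenhas (2004), Diao (2026) and Liu *et al.* (2026). The closest in mechanism is due to Xie (2026), who shows that BFGS can converge to a nonstationary point of a nonsmooth convex function. There the gradient differences stay of order one while the steps vanish. We obtain this effect with polynomial data, through the multipliers. We know of no earlier example in which an EQP phase turns a successful run into a failure.

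We consider the problem
$$\min_x f(x)\quad\text{subject to}\quad g(x)\geqslant0, \tag{1.1}$$
where $x\in\mathbb R^n$ and $f,g$ are twice continuously differentiable. We write $G$ for the Jacobian of $g$, and define
$$L=f-\mu^Tg,\qquad W(x,\mu)=\nabla^2_{xx}L(x,\mu),\qquad V=\|\max(0,-g)\|_1,\qquad \phi_\pi=f+\pi V .$$

Section 2 states the algorithm. Section 3 proves the main result, and Section 4 gives the convex example. Section 5 establishes a convergence theorem that limits how far these examples can be strengthened, and Section 6 contains some closing comments.

## 2. The SQP+ method

The IQP subproblem at $x_k$ is
$$\min_d\ \nabla f_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad g_k+G_kd\geqslant0. \tag{2.1}$$
Denote its solution, multipliers and active set by $d^{\rm IQ}$, $\mu^{\rm IQ}$ and $\mathcal W$, and let
$$qred=-\nabla f_k^Td^{\rm IQ}-\tfrac12(d^{\rm IQ})^TB_kd^{\rm IQ}+\pi V(x_k).$$
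The following is the algorithm tested in Section 5 of Morales *et al.* (2012), written for (1.1).

**Algorithm SQP+**

Initial data: $x_1$, $\mu_1\geqslant0$, $B_1\succ0$, $\pi=\pi_0>0$, $\pi_b>0$ and $\rho,\sigma,\tau,\epsilon_{\rm tol}\in(0,1)$.

Repeat until $\|\nabla_xL(x_k,\mu_k)\|$, $\|\max(0,-g_k)\|$ and $|\mu_k^Tg_k|$ are all at most $\epsilon_{\rm tol}$:

1. Solve (2.1).
2. If $qred<\rho\pi V(x_k)$, raise $\pi$ to the value that gives equality, plus $\pi_b$.
3. Go to Step 4 unless $|\mathcal W|<n$, $G_{\mathcal W}$ has full row rank and $W_k=W(x_k,\mu^{\rm IQ})$ is positive definite on its null space. Solve
$$\nabla f_k+W_k(d^{\rm IQ}+d^{\rm EQ})=G_{\mathcal W}^T\mu^{\rm EQ},\qquad G_{\mathcal W}d^{\rm EQ}=0. \tag{2.2}$$
Take the largest $\beta\in[0,1]$ for which $s=d^{\rm IQ}+\beta d^{\rm EQ}$ is feasible in (2.1). If $\phi_\pi(x_k+s)\leqslant\phi_\pi(x_k)-\sigma\,qred$, set $\mu_{k+1}=\max(0,\mu^{\rm EQ})$ on $\mathcal W$ and zero elsewhere, and go to Step 5.
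4. Take the first $\alpha\in\{1,\tau,\tau^2,\dots\}$ with $\phi_\pi(x_k+\alpha d^{\rm IQ})\leqslant\phi_\pi(x_k)-\sigma\alpha\,qred$. Set $s=\alpha d^{\rm IQ}$ and $\mu_{k+1}=(1-\alpha)\mu_k+\alpha\mu^{\rm IQ}$.
5. Set $x_{k+1}=x_k+s$ and $y=\nabla_xL(x_{k+1},\mu_{k+1})-\nabla_xL(x_k,\mu_{k+1})$. Let $\bar y=\theta y+(1-\theta)B_ks$, with the largest $\theta\in(0,1]$ such that $s^T\bar y\geqslant0.2\,s^TB_ks$, and set
$$B_{k+1}=B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{\bar y\bar y^T}{s^T\bar y}. \tag{2.3}$$

Step 5 is the damped BFGS update of Powell (1978). Omitting Step 3 gives the classical method, called C-SQP. The original listing bypasses Step 2 when the EQP is skipped; this is immaterial in our failing runs, where Step 2 never changes $\pi$.

The implementation uses $B_1=I$. Apart from the stopping test, both methods are invariant under affine changes of variables, with $B_1$ transformed accordingly, and under multiplication of $f$, $g$ and $B_1$ by a common positive number. We may therefore choose $B_1$ freely and normalize it afterwards.

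The following conditions imply the hypotheses of the global convergence theorem of Morales *et al.*, except for the upper bound on $B_k$.

ASSUMPTION 2.1 The subproblems (2.1) are feasible, the iterates and IQP multipliers are bounded, and $(d^{\rm IQ})^TB_kd^{\rm IQ}\geqslant M\|d^{\rm IQ}\|^2$ for all $k$ and some $M>0$.

We need two elementary lemmas. Part (a) of the first is a damped form of the trace estimate of Powell (1976). Part (b) is known for the undamped update with $S\succ0$; see Rodomanov & Nesterov (2021).

LEMMA 2.2 Suppose that $y=Ss$ in Step 5, with $S$ symmetric.

(a) If $0\preceq S\preceq\gamma I$, then $\operatorname{tr}B_{k+1}\leqslant\operatorname{tr}B_k+\gamma$.

(b) If $B_k\succeq S$, then $B_{k+1}\succeq S$.

*Proof.* Let $b=\|B_ks\|^2/s^TB_ks$. In case (a), $\|y\|^2\leqslant\gamma s^Ty$, so the Cauchy–Schwarz inequality gives $\|\bar y\|^2\leqslant(\theta\gamma+(1-\theta)b)\,s^T\bar y$. Now take traces in (2.3).

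For (b), let $\bar S=\theta S+(1-\theta)B_k$. Then $S\preceq\bar S\preceq B_k$, $\bar y=\bar Ss$ and $s^T\bar Ss>0$. Minimizing both sides of $(x-\alpha s)^TB_k(x-\alpha s)\geqslant(x-\alpha s)^T\bar S(x-\alpha s)$ over $\alpha$ gives $x^TB_{k+1}x\geqslant x^T\bar Sx$. □

LEMMA 2.3 If $\|\mu^{\rm IQ}\|_\infty\leqslant\gamma$, then Step 2 cannot raise $\pi$ above $\gamma/(1-\rho)+\pi_b$, and after that step
$$(d^{\rm IQ})^TB_kd^{\rm IQ}+V(x_k)+(\mu^{\rm IQ})^T|g_k|\leqslant c_1\,qred,$$
where $c_1$ depends only on $\gamma$, $\rho$ and $\pi_0$.

*Proof.* We omit superscripts. The optimality conditions of (2.1) give $qred=\frac12d^TB_kd+\mu^Tg_k+\pi V$. Hence $qred\geqslant(\pi-\gamma)V$, which proves the first claim, as in Lemma 3.2 of Morales *et al.* The second follows from $\mu^Tg_k\geqslant\mu^T|g_k|-2\gamma V$ and $V\leqslant qred/(\rho\pi_0)$. □

## 3. Failure on an open set of problems

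When the reduced Hessian is nearly singular, both $d^{\rm EQ}$ and $\mu^{\rm EQ}$ can be large. The parameter $\beta$ shortens the step, so that it is accepted, but it does not reduce the multipliers. The update (2.3) then inserts a large curvature along $s$. We arrange for this to happen along two independent directions in every three iterations, while the iterates approach a point at which the reduced Hessian is singular.

### 3.1 *A planar model*

Let $0<\eta<1/6$ and $\delta>0$. Define the column vectors
$$\mathbf 1=(1,1),\quad p=(1,\eta),\quad z=\frac{(1,-6)}{\sqrt{37}},\quad z_\perp=\frac{(6,1)}{\sqrt{37}},\quad \ell=(0,\tfrac29\eta^2).$$
Let $A$ be the $2\times2$ matrix with first row $z^T/p^Tz$ and with $A^T\mathbf 1=\ell$. Since $p^Tz>0>\ell^Tz$,
$$(p^Tz)Az=(1,-\zeta)\quad\text{for some }\zeta>1. \tag{3.1}$$

A state of the model consists of a point $\xi=(u,v)$, a positive definite $2\times2$ matrix $H$ and a $2\times2$ matrix $\Omega$. Set
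$$d=Hp,\qquad\kappa=\delta u+\eta v+p^T\Omega\mathbf 1 .$$
A step $\xi^+=\xi+s$ is defined when $v+d_v>0$ and $\kappa\neq0$. If $\kappa<0$, it is an *IQP step*:
$$s=d,\qquad H^+=H+\frac{4dd^T}{p^Td},\qquad\Omega^+=\Omega+\frac{4d(Ad)^T}{p^Td}. \tag{3.2}$$
If $\kappa>0$, it is an *EQP step*: with $\Pi=I-ss^T/\|s\|^2$,
$$s=d+(v+d_v)(\tfrac16,-1),\quad H^+=\Pi H\Pi+\kappa\frac{ss^T}{\|s\|^2},\quad\Omega^+=\Pi\Omega+\kappa\frac{s(As)^T}{\|s\|^2}. \tag{3.3}$$
We call an EQP step *undamped* if $\|s\|^2/\kappa>0.2\,s^TH^{-1}s$. The model is positively homogeneous of degree one in the state. For $u<0$ we define the scale and the normalized state by
$$t=-\delta u/\eta^2,\qquad X=(v,H,\Omega)/t .$$

LEMMA 3.1 There are $\eta$, $\delta$ and a compact set $\mathcal B$ of normalized states, having an interior point with $v=0$, with the following property. If $t>0$ and $X\in\mathcal B$, then the next three steps are an IQP step and two undamped EQP steps. After them, $X$ lies in the interior of $\mathcal B$ and $t$ has been multiplied by a factor in $(\frac12,1)$.

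*Proof.* By homogeneity take $t=1$. We first freeze the term $\delta u$ in $\kappa$ at its initial value $-\eta^2$. Consider the states
$$v=0,\qquad H=\operatorname{diag}(\eta^2a,h),\qquad\Omega\mathbf 1=(0,\eta^2b), \tag{3.4}$$
with $(a,h,b)$ near $(1,3,2)$ and $\eta$ small. Put $e=4h^2/(a+h)$.

In the first step $d=(\eta^2a,\eta h)$ and $\kappa=-\eta^2+\eta^3b<0$. By (3.2), the new state has
$$v=\eta h,\qquad H=\operatorname{diag}(0,h+e)+O(\eta),\qquad\Omega\mathbf 1=\eta^2\big[(0,b+\tfrac29e)+O(\eta)\big].$$

In the second step $d=5(\eta^2a,\eta h)$ exactly, and $\kappa=\eta^2(h-1+O(\eta))>0$. Thus $s=\eta(h+5\eta a,-h)$ and $\Pi=\frac12\mathbf 1\mathbf 1^T+O(\eta)$. By (3.3), the new state has
$$v=0,\qquad H=\tfrac14(h+e)\mathbf 1\mathbf 1^T+O(\eta),\qquad\Omega\mathbf 1=\eta^2\big[(\tfrac12b+\tfrac19e)\mathbf 1+O(\eta)\big].$$

In the third step $d=\frac14(h+e)\mathbf 1+O(\eta)$ and $\kappa=\eta^2(\frac12b+\frac19e-1+O(\eta))>0$. Now $s$ is a positive multiple of $(1,0)$. Since $\ell^Ts=0$, the new state is again exactly of the form (3.4).

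We check the damping condition at $(a,h,b)=(1,3,2)$ as $\eta\to0$. Step (3.2) changes $H^{-1}$ to $H^{-1}-0.8\,pp^T/p^Td$. Hence in the second step $s^TH^{-1}s\to7.2$, while $\|s\|^2/\kappa\to9$. In the third step $\eta^2(H^{-1})_{uu}\to\frac14$, while $\eta^2/\kappa\to1$. Both steps are therefore undamped.

After powers of $\eta$ are cancelled, the return map on $(a,h,b)$ is rational, with denominators that do not vanish at $\eta=0$. It is thus smooth in $(a,h,b,\eta)$, and at $\eta=0$ it is
$$h^+=\tfrac14(h+e),\qquad b^+=\tfrac12b+\tfrac19e,\qquad a^+=b^+-1 .$$
The point $(1,3,2)$ is fixed, with $e=9$, $\partial e/\partial h=15/4$ and $\partial e/\partial a=-9/4$. The eigenvalues of the Jacobian are zero and those of
$$\begin{bmatrix}19/16&-9/16\\5/12&1/4\end{bmatrix}.$$
This matrix has trace $23/16$ and determinant $17/32$, so its eigenvalues are complex, with modulus $\sqrt{17/32}<1$. By the implicit function theorem, a fixed point with spectral radius less than one persists for small $\eta>0$.

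The matrix $\Omega$ is determined by $\Omega\mathbf 1$ and its first column. That column does not influence $(v,H,\Omega\mathbf 1)$. It undergoes an affine map whose linear part is the product of the two projections $\Pi$, and this product has norm $1/\sqrt2+O(\eta)$.

Fix a small $\eta>0$. We have obtained a fixed point $X_*$ of the frozen three-step map. This map is smooth in a full neighbourhood of $X_*$ and sends that neighbourhood into the set (3.4), so its Jacobian at $X_*$ has spectral radius less than one. In a suitable norm, a small closed ball $\mathcal B$ about $X_*$ is mapped into its interior. All the strict inequalities above hold on $\mathcal B$, and $s_u>0$ in each step.

Restoring the term $\delta u$ changes the normalized map by $O(\delta)$, uniformly on $\mathcal B$, and multiplies $t$ by $1-\delta\eta^{-2}\sum s_u$. The lemma follows for small $\delta>0$. □

### 3.2 *The nonlinear program*

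From now on $\eta$, $\delta$ and $\mathcal B$ are fixed. Choose a cubic form $c(\xi)$ such that
$$z^T\nabla^2c(\xi)z=\delta u+\eta v-\ell^T\xi-2(\ell^Tz)z^T\xi. \tag{3.5}$$
A linear combination of $(z^T\xi)^3$ and $(z^T\xi)^2z_\perp^T\xi$ will do. For $x=(\xi,\chi)\in\mathbb R^2\times\mathbb R^2$, $q\geqslant1$ and $\varepsilon>0$, define
$$\begin{aligned}g_i&=\chi_i-\tfrac\varepsilon2\|x\|^2\quad(i=1,2),\qquad g_3=v,\\ f&=F(\xi)+\chi^TA\xi+\varepsilon c(\xi)+q(g_1+g_2),\qquad F(\xi)=-p^T\xi+\tfrac12(z_\perp^T\xi)^2 .\end{aligned} \tag{3.6}$$
Let $E$ be the Hessian of $f$ when $\varepsilon=0$. We associate a model state with a pair $(x,B)$ by writing
$$B=\begin{bmatrix}H^{-1}&C^T\\C&D\end{bmatrix},\qquad\Omega=HC^T .$$

The initial pair $(x_1,B_1)$ has $\chi=0$, $D=I$ and scale $t_1$, and its normalized state is a fixed interior point of $\mathcal B$ with $v=0$. Since $H$ is proportional to $t_1$ and $C$ is independent of it, we have $B_1\succ0$ and $B_1\succeq E$ for small $t_1$.

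A *$\Delta$-perturbation* moves $x_1$ by at most $\Delta$, and adds to $f$ and $g$ functions of class $C^3$ whose derivatives of orders zero to three are bounded by $\Delta$.

The constants are chosen in the order $t_1,q,\varepsilon,\Delta$. In Lemmas 3.2 and 3.3, the constants in $O(\cdot)$ depend only on the model. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly for $0<t\leqslant2t_1$, by taking $t_1$ small and then, for any given $q$ and algorithm parameters, taking $\varepsilon$ and finally $\Delta$ small. In particular, $t_1$ does not depend on $q$.

For a perturbed problem put $\hat f=f-q(g_1+g_2)$. Let $\hat G$ be the Jacobian of $(g_1,g_2)$, and let $Z(x)$ be the basis of its null space whose $\xi$ block is $I$. For $\lambda\in\mathbb R^2$, let $\psi(x,\lambda)$ be the least eigenvalue of the reduced Hessian
$$R(x,\lambda)=Z^TW\big(x,(q\mathbf 1+\lambda,0)\big)Z .$$

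LEMMA 3.2 Every $\Delta$-perturbation with $\Delta$ small admits an affine change of variables, tending to the identity as $\Delta\to0$, after which
$$g(0)=0,\qquad\hat G(0)=[\,0\ \ I\,],\qquad\nabla^2_{\chi\xi}g_1(0)=0. \tag{3.7}$$
Moreover, $\bar\lambda:=\nabla_\chi\hat f(0)=o(1)$, and for $x,\lambda=O(t)$,
$$\psi(x,\bar\lambda+\lambda)=\varepsilon\big(\delta u+\eta v-\ell^T\xi+\mathbf 1^T\lambda+o(t)\big). \tag{3.8}$$

*Proof.* For (3.6) itself, (3.7) holds and $\bar\lambda=0$. The $\chi$ block of $Z$ is $\varepsilon\mathbf 1\xi^T/(1-\varepsilon\mathbf 1^T\chi)$, so
$$R=z_\perp z_\perp^T+\varepsilon\big(\ell\xi^T+\xi\ell^T+\nabla^2c(\xi)+(\mathbf 1^T\lambda)I+o(t)\big).$$
First-order perturbation of the simple eigenvalue zero, together with (3.5), gives (3.8).

In general, define near the origin
$$N=-\nabla^2g_1,\qquad Y=N^{-1}\hat G^T(\hat GN^{-1}\hat G^T)^{-1},\qquad\lambda(x)=Y^T\nabla\hat f .$$
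For (3.6) we have $\lambda(x)=A\xi+\varepsilon(p^T\xi)\mathbf 1+O(\|x\|^2)$. Hence the $u$-derivative of $\psi(x,\lambda(x))$ at the origin is $\varepsilon(\delta+2\varepsilon)\neq0$, and the map $x\mapsto(g(x),\psi(x,\lambda(x)))$ has a nonsingular zero there. A small $C^3$ perturbation of the data is a small $C^1$ perturbation of this map, which therefore has a zero $\bar x$ that tends to the origin with $\Delta$.

Use the coordinates $\bar x+Z(\bar x)\xi+Y(\bar x)\chi$. Since $\hat GY=I$ and $Z^TNY=0$, we obtain (3.7) and $\psi(0,\bar\lambda)=0$. The difference between $\psi(x,\bar\lambda+\lambda)$ and its unperturbed counterpart vanishes at $(0,0)$, and its gradient tends to zero with $\Delta$, uniformly near that point. This proves (3.8). □

LEMMA 3.3 Let $t_1$, $\varepsilon$ and $\Delta$ be small in the above sense. On every $\Delta$-perturbation, the iterates of SQP+, run without the stopping test, converge R-linearly to a feasible point. At every iterate and at the limit,
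$$\min_{\mu\in\mathbb R^3}\|\nabla f-G^T\mu\|\geqslant\tfrac12 .$$
No backtracking occurs, $\pi$ is constant and Assumption 2.1 holds.

*Proof.* We use the coordinates of Lemma 3.2 and group the iterations into cycles of three. Let $t$ be the scale at the start of the current cycle. We show by induction that $X\in\mathcal B$ at the start of every cycle, and that at every iterate
$$\|\chi\|\leqslant\sqrt\varepsilon\,t^2,\qquad g_3\geqslant-\sqrt\varepsilon\,t^2,\qquad\|D\|\leqslant3. \tag{3.9}$$
These conditions hold initially.

The main task is to show that each iteration reproduces the model step with an error $o(t)$ in $(\xi,H,\Omega)$. By Lemma 3.1 and compactness, we may assume during a cycle that $x,H,\Omega=O(t)$, $H^{-1}=O(1/t)$ and $C=O(1)$. We may also assume that $|\kappa|$, $v+d_v$ and $p^Td$ are bounded below by a positive multiple of $t$. Here $d=Hp$ and $\kappa$ are the model quantities.

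*The IQP phase.* Impose the first two linearized constraints as equalities and ignore the third. By (3.7), $(g_1,g_2)=\chi+O(\varepsilon t^2)$ and $\hat G=[\,0\ \ I\,]+O(\varepsilon t)$. The term $q(g_1+g_2)$ contributes only a constant to this subproblem. Eliminating the $\chi$ component leaves a quadratic with Hessian $H^{-1}+o(1)$ and linear term $-p+o(1)$. Therefore
$$d^{\rm IQ}_\xi=d+o(t),\qquad d^{\rm IQ}_\chi=o(t^2).$$
The $\chi$ rows of the stationarity condition give the two multipliers as
$$q\mathbf 1+\bar\lambda+A\xi+Cd+o(t)>0 .$$
The third linearized constraint has slack $v+d_v+o(t)>0$. We have thus found the solution of (2.1), and $\mathcal W=\{1,2\}$.

Since $\mathbf 1^TA=\ell^T$ and $Cd=\Omega^Tp$, equation (3.8) shows that the reduced Hessian of $W_k$ has least eigenvalue
$$\psi=\varepsilon(\kappa+o(t)).$$
Its eigenvector is $z+o(1)$, and the other eigenvalue is $1+o(1)$. Hence the EQP phase is skipped exactly when $\kappa<0$.

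*The EQP phase.* Let $\kappa>0$. The reduced gradient in (2.2) is $-p+o(1)$, and $W_k=E+o(1)$. From (2.2) and (3.1),
$$d^{\rm EQ}=\psi^{-1}Z\big((p^Tz)z+o(1)\big),\qquad\mu^{\rm EQ}=\psi^{-1}\big((1,-\zeta)+o(1)\big), \tag{3.10}$$
where we have used $q\psi=o(1)$. Since $z_v<0$, the third constraint truncates the step, and $s_\xi$ is given by (3.3) up to $o(t)$. Again $s_\chi=o(t^2)$.

*Acceptance.* In either case $s$ satisfies the linearized constraints, the first two as equalities. The constraint Hessians are $O(\varepsilon)$, so at $x+s$ the quantities $g_1$, $g_2$, $\chi$ and $V$ are $O(\varepsilon t^2)$. This preserves the first two conditions in (3.9), even if $t$ is halved. Furthermore,
$$qred-\pi V(x)=\tfrac12p^Td+o(t),\qquad\pi V(x)=o(t),$$
$$\phi_\pi(x)-\phi_\pi(x+s)=p^Ts_\xi+o(t)\geqslant p^Td+o(t).$$
Thus $\pi$ is unchanged and the first trial step is accepted.

*The update.* If $\kappa<0$, then $y=(E+o(1))s$. Hence $s^Ty=O(t^2)$, while $s^TBs=p^Td+o(t)$. It follows that $\theta=0.8+o(1)$ and
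$$\bar y_\xi=0.2\,p+o(1),\qquad\bar y_\chi=0.8\,Ad+0.2\,Cd+o(t). \tag{3.11}$$
If $\kappa>0$, then (3.10) gives $\mu_{k+1}=((1+o(1))/(\varepsilon\kappa),0,0)$. Along the step we have $\nabla^2f=E+o(1)$ and $-\nabla^2g_1=\varepsilon(I+o(1))$. By (3.7), the $\chi\xi$ block of the latter matrix is $\varepsilon\,o(t)$. Using $s_\chi=o(t^2)$ we obtain
$$y_\xi=s_\xi/\kappa+o(1),\qquad y_\chi=As_\xi+o(t). \tag{3.12}$$
The model step is undamped, so $\bar y=y$.

When $s_\chi=0$, formula (2.3) gives
$$H^+=THT^T+\frac{s_\xi s_\xi^T}{s_\xi^T\bar y_\xi},\qquad\Omega^+=T\Omega+\frac{s_\xi\bar y_\chi^T}{s_\xi^T\bar y_\xi},\qquad T=I-\frac{s_\xi\bar y_\xi^T}{s_\xi^T\bar y_\xi}. \tag{3.13}$$
The first identity is the inverse BFGS formula. For the second, multiply the $\xi\chi$ block of (2.3) by $H^+$, and use $H^+\bar y_\xi=s_\xi$ and $Ts_\xi=0$. Since $C$ and $D$ are bounded, a component $s_\chi=o(t^2)$ changes (3.13) by $o(t)$. Substituting (3.11) or (3.12) now yields (3.2) or (3.3), respectively, up to $o(t)$.

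*Conclusion.* By Lemma 3.1 and compactness, each cycle ends with $X\in\mathcal B$ and multiplies $t$ by a factor that exceeds $\frac12$ and is bounded away from one. Each update increases $\|D\|$ by at most $\|\bar y_\chi\|^2/s^T\bar y=O(t)$. These increases sum to $O(t_1)$, which preserves the last condition in (3.9) and completes the induction.

Hence $x_k$ converges R-linearly to the origin, which is feasible. The estimates for the IQP phase imply Assumption 2.1. Finally, there is a unit vector $(1,0,0,0)+o(1)$ orthogonal to all three constraint gradients. Its inner products with $\nabla f$ and with $\nabla\hat f$ coincide and equal $-1+o(1)$. This gives the residual bound. □

We next show that the classical method succeeds from the same initial data.

LEMMA 3.4 Given $t_1$, there are $q\geqslant1$ and an integer $K$, independent of the algorithm parameters, with the following property. For any positive tolerance, if $\varepsilon$ and $\Delta$ are small enough, then C-SQP stops after at most $K$ iterations on every $\Delta$-perturbation.

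*Proof.* First set $\varepsilon=0$, impose $\chi=0$ as equality constraints and take unit IQP steps from $(x_1,B_1)$, with the update (2.3). Then $y=Es$, and the run does not depend on $q$. The $\xi\xi$ block $M_k$ of $B_k$ undergoes the damped update for the Hessian $z_\perp z_\perp^T$. Lemma 2.2 gives $B_k\succeq E$ and $\|M_k\|=O(k)$.

Write $d_k$ for the step in $\xi$. Since $M_k\succeq\nabla^2F$, this step reduces $F$ by at least $\frac12d_k^TM_kd_k$. On the half-plane $v\geqslant0$, the convex function $F$ is minimized at $\xi_*=(37/36,0)$, with multiplier $\frac16-\eta>0$. Hence $\sum d_k^TM_kd_k<\infty$.

We claim that $d_K=0$ for some $K$. Suppose not, and call iteration $k$ *free* if $v_{k+1}>0$. In a free iteration $M_kd_k=-\nabla F(\xi_k)$. Since $z^T\nabla F\equiv-p^Tz$, we then have
$$d_k^TM_kd_k\geqslant(p^Tz)^2/\|M_k\| .$$
Thus the sum of $1/k$ over the free iterations is finite. As $\sum1/(j\log j)$ diverges, there are arbitrarily large $k$ for which $[k,k+\log_2k]$ contains no free iteration.

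After the first iteration of such an interval, all steps lie on the line $v=0$, and
$$(M_{j+1})_{uu}=\max\{36/37,\ (M_j)_{uu}/5\}.$$
This entry equals $36/37$ after $\log_5k+O(1)$ steps. The next step reaches $\xi_*$ and the one after it is zero, a contradiction.

Let $K$ be the first index with $d_K=0$. The multipliers of $\chi=0$ are $q\mathbf 1$ plus terms independent of $q$. Choose $q$ so that they are positive for $k\leqslant K$. The steps above then solve the inequality constrained subproblems (2.1).

Now let $\varepsilon,\Delta\to0$. We show by induction on $k\leqslant K$ that the pairs $(x_k,B_k)$ generated by C-SQP tend to those just constructed. Given this for one $k$, the IQP solution and multipliers also converge, because (2.1) is strictly convex and its constraint gradients are independent. By Lemma 2.3, $\pi$ stays bounded and $qred$ is at least a fixed positive multiple of $\|d^{\rm IQ}\|^2$. Taylor's theorem gives
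$$\phi_\pi(x_k+d^{\rm IQ})\leqslant\phi_\pi(x_k)-qred+\tfrac12(d^{\rm IQ})^T(E-B_k)d^{\rm IQ}+o(1)\|d^{\rm IQ}\|^2 .$$
The limit of $B_k-E$ is positive semidefinite, so the unit step is accepted. For $k<K$ the limiting step is nonzero, so the update is continuous and the induction proceeds. At $k=K$ the step tends to zero. Hence so do all three residuals at $(x_{K+1},\mu_{K+1})$. □

We are now ready to state the main theorem.

THEOREM 3.5 There is an integer $K$ such that the following holds for any $\pi_0,\pi_b>0$ and $\rho,\sigma,\tau,\epsilon_{\rm tol}\in(0,1)$. There exist a problem (1.1) in $\mathbb R^4$, with $f$ cubic, $g_1,g_2$ concave quadratic and $g_3$ linear, a starting point and a number $\Delta>0$ such that, for every $\Delta$-perturbation and with $B_1=I$:

(a) The feasible set is compact, and the active constraint gradients are linearly independent at each of its points.

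(b) SQP+ never stops, and its iterates converge R-linearly to a feasible point. At every iterate and at the limit, $\min_\mu\|\nabla f-G^T\mu\|\geqslant1$. No backtracking occurs, $\pi$ is constant and Assumption 2.1 holds.

(c) C-SQP meets the stopping test after at most $K$ iterations.

*Proof.* Fix $t_1$ by Lemma 3.3, and then $q$ and $K$ by Lemma 3.4. Put $\omega=2\|B_1\|^{1/2}$, substitute $x=\omega^{-1}B_1^{-1/2}x'$ in (3.6) and multiply $f$ and $g$ by $\omega^2$. The initial matrix becomes $I$, and the norm of every stationarity residual is at least doubled. This transformation does not depend on $\varepsilon$ or $\Delta$, so (b) and (c) follow from the two lemmas.

The first two constraints in (3.6) describe balls of radius $1/\varepsilon$ whose centres are $\sqrt2/\varepsilon$ apart. Their boundaries therefore meet transversally. On $v=0$ both gradients are orthogonal to $\nabla g_3$. This proves (a) for (3.6), and (a) persists for small $\Delta$ by compactness. □

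## 4. Failure on a strongly convex problem

The system (2.2) can also approach singularity through the constraint gradients. This can happen in a convex program, and the resulting failure is not specific to BFGS. With $x=(u,v,w)$, consider
$$\begin{aligned}\min\quad&u+4v+2\|x\|^2\\ \text{subject to}\quad&g_1=v-5u^2-uv-v^2\geqslant0,\\&g_2=v-4u^2-2v^2\geqslant0 .\end{aligned} \tag{4.1}$$
Both constraint functions are concave, and $(0,\frac14,0)$ is strictly feasible. The origin is feasible but not stationary, since there $\nabla f=(1,4,0)$ and $\nabla g_1=\nabla g_2=(0,1,0)$. We take $B_1=400I$, which the substitution $x=x'/20$ turns into $I$.

THEOREM 4.1 Apply SQP+ to (4.1), with $\sigma\leqslant\frac12$ and $B_1=400I$.

(a) If $x_1=(1/160,0,0)$, then $x_k=2^{1-k}x_1$ for all $k$. This remains true if (2.3) is replaced by any rule giving a symmetric positive definite $B_{k+1}$ with $B_{k+1}s=y$, such as $B_{k+1}=W(x_{k+1},\mu_{k+1})$.

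(b) With the update (2.3), the iterates converge to the origin for all $x_1$ in a neighbourhood of $(1/160,0,0)$.

In both cases Assumption 2.1 holds and the stopping test is never met.

*Proof.* (a) Let $e_u=(1,0,0)$. Suppose that $x_k=ue_u$ with $0<u\leqslant1/160$, and that $B_ke_u=\Lambda e_u$. Then
$$\nabla f=(1+4u,4,0),\qquad\nabla g_1=(-10u,1-u,0),\qquad\nabla g_2=(-8u,1,0).$$
The step $d=-\frac12ue_u$ makes both linearized constraints active. It satisfies the stationarity condition of (2.1) with multipliers $(m,\,4-(1-u)m)$, where
$$\Lambda=2/u+72+4(1+4u)m. \tag{4.2}$$
If $0<m<4$, it is therefore the IQP step.

The null space of the working set is the $w$-axis, so Step 3 applies and gives $d^{\rm EQ}=0$. We have $W_ke_u=(36+2(1+4u)m,\,m,\,0)$. Solving (2.2) for $\mu^{\rm EQ}=(\nu_1,\nu_2)$ gives
$$\nu_1=\frac{-1/u-18+(1+8u)m}{2(1+4u)}<0,\qquad\nu_2=4-\tfrac12um-(1-u)\nu_1>0. \tag{4.3}$$

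Next,
$$qred-\pi V=\tfrac14u-7u^2-\tfrac12(1+4u)mu^2\in[u/8,\,u/4],$$
so $\pi$ is unchanged. The step reduces $f$ by at least $u/2$ and reduces $V=9u^2$ by a factor of four. It is therefore accepted, and $y=(4+8\nu_2)s$.

The secant equation gives $B_{k+1}e_u=\Lambda^+e_u$ with $\Lambda^+=4+8\nu_2$. Substituting this into (4.2) at the point $u/2$ yields
$$m^+-2=-\frac{82u+8u^2+(1+8u-4u^2)(m-2)}{(1+2u)(1+4u)}. \tag{4.4}$$
Hence $|m^+-2|\leqslant(1+2u)|m-2|+82u$. Initially $m_1=80/41$, and $\sum u_k=1/80$. By induction,
$$|m_k-2|\leqslant\exp(1/40)\big(\tfrac2{41}+\tfrac{82}{80}\big)<1.2. \tag{4.5}$$
Thus $0<m_k<4$ for all $k$. By (4.2), $\Lambda^+>\Lambda$, so (2.3) is undamped and does satisfy the secant equation. This proves (a).

(b) While both constraints are in the working set and Step 3 succeeds, $(u_k,v_k)$ follows Newton's method for $g_1=g_2=0$, and $w_k=0$ for $k\geqslant2$. Suppose that $|v|\leqslant u\leqslant1/100$. The Jacobian of this system has determinant at most $-u/2$, and the rows of its inverse are $O(1/u)$ and $O(1)$. The linearized equations have residual $(\frac12uv+v^2,\,2v^2)$ at $(u/2,0)$. Therefore
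$$u^+=u/2+O(|v|),\qquad v^+=O(u|v|).$$

Put $r=|v_1|+|w_1|$. Call a quantity at iteration $k$ *negligible* if it is bounded by $r\,c_2^k\,0.6^{k^2/2}$, for some $c_2$ independent of $k$ and $r$. For small $r$, induction shows that the Newton sequence has $u_{k+1}/u_k\in[0.4,0.6]$, and that $v_k$ and $u_{k+1}-u_k/2$ are negligible. Negligible quantities remain so after a shift of index or division by $u_k$, and their sum over $k$ is $O(r)$.

Suppose that the first $k$ iterations have working set $\{1,2\}$, succeed in Step 3, are undamped, and satisfy $|m_j-2|\leqslant\frac32$ and $\nu_1<0<\nu_2$. Suppose also that the second IQP multiplier lies in $(0,5)$. Then (2.2) gives $\mu^{\rm EQ}=O(1/u_j)$, so $\|B_{k+1}\|=O(1/u_k)$ by Lemma 2.2(a). The secant equation now shows that $B_{k+1}e_u-(4+8\nu_2)e_u$ is negligible.

From the second iteration on, $s_w=0$, so the inverse BFGS formula leaves $(B_j^{-1})_{ww}$ unchanged. Hence $(B_{k+1})_{ww}\geqslant1/(B_2^{-1})_{ww}$, which is close to 400. It follows that the next subproblem, with both constraints imposed as equalities, has a solution whose $w$ component is negligible.

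Consequently (4.2)–(4.4), the formula for the second IQP multiplier and the merit function estimates hold up to negligible errors. As $x_1\to(1/160,0,0)$, we have $m_1\to80/41$ and $\sum u_k\to1/80$. The bound (4.5) therefore increases by an arbitrarily small amount, uniformly in $k$, and $|m_{k+1}-2|\leqslant\frac32$. The sign, penalty, acceptance and damping tests in (a) all hold with margins of at least a fixed multiple of $u_k$, so they persist. This completes the induction.

In both cases the IQP multipliers are bounded and $(d^{\rm IQ})^TB_kd^{\rm IQ}/\|d^{\rm IQ}\|^2\to\infty$, so Assumption 2.1 holds. Finally, $\partial_ug_i<0$ at every iterate, so $\partial_uL(x_k,\mu_k)\geqslant1$. □

## 5. Global convergence for convex problems

The first example is nonconvex, and the second has dependent constraint gradients at its limit. We now show that, under Assumption 2.1, no example can have both strong convexity and independent gradients. We also show that in the convex case the failure disappears if the update uses the IQP multipliers. The proof rests on the observation, familiar from Powell (1984), that linear growth of $\|B_k\|$ can be tolerated.

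THEOREM 5.1 Let $f$ be convex and each $g_i$ concave. Consider an infinite run of SQP+, without the stopping test, that satisfies Assumption 2.1. Suppose that one of the following holds:

(i) the vector $y$ in Step 5 is formed with $\mu^{\rm IQ}$ in place of $\mu_{k+1}$;

(ii) $f$ is strongly convex, and at each feasible point any collection of fewer than $n$ active constraint gradients is linearly independent.

Then every limit point of $\{x_k\}$ solves (1.1).

*Proof.* By Lemma 2.3, $\pi$ is eventually constant. Write $d_k$ for the IQP step. It is bounded, because
$$M\|d_k\|^2\leqslant d_k^TB_kd_k=-\nabla f_k^Td_k-g_k^T\mu^{\rm IQ}.$$
Taylor's theorem therefore gives $\phi_\pi(x_k+\alpha d_k)\leqslant\phi_\pi(x_k)-\alpha\,qred+O(\alpha^2\|d_k\|^2)$ for $\alpha\in[0,1]$. Since $\|d_k\|^2=O(qred)$, the steplengths in Step 4 are bounded away from zero. Every iteration thus reduces $\phi_\pi$ by at least a fixed multiple of $qred$, and Lemma 2.3 gives
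$$\sum d_k^TB_kd_k<\infty,\qquad d_k\to0,\qquad V(x_k)\to0,\qquad(\mu^{\rm IQ})^T|g_k|\to0. \tag{5.1}$$

We claim that the multipliers used in $y$ are bounded. In case (i) this is assumed. In case (ii), take any subsequence of iterations in which (2.2) is solved, and refine it so that $\mathcal W$ is constant and $x_k$ and $W_k$ converge. By (5.1), the limit point is feasible and the constraints in $\mathcal W$ are active there. Their gradients are thus independent, and the limit of $W_k$ is positive definite. The limiting system (2.2) is nonsingular. Hence the EQP multipliers are bounded, and so is $\{\mu_k\}$.

These multipliers are also non-negative, so $y=S_ks$ with $0\preceq S_k\preceq\gamma I$ for a fixed $\gamma$. By Lemma 2.2(a), $\|B_k\|=O(k)$, and therefore
$$\sum\frac{\|B_kd_k\|^2}{k}\leqslant\sum\frac{\|B_k\|}{k}\,d_k^TB_kd_k<\infty .$$
Thus $B_kd_k\to0$ along a subsequence. By (5.1) and the optimality conditions of (2.1), some limit point is a Karush–Kuhn–Tucker point, and hence a minimizer. Since $\phi_\pi(x_k)$ converges and $V(x_k)\to0$, all limit points are feasible and have the same objective value. □

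If a convex program has a strictly feasible point, then every active constraint has a nonzero gradient. For strongly convex $f$, condition (ii) then holds whenever $n\leqslant2$ or there is only one constraint. Among such programs, (4.1) therefore has the fewest variables and constraints for which failure under Assumption 2.1 is possible.

## 6. Final remarks

We have shown that testing the EQP step for sufficient decrease is not enough to safeguard SQP+, because the EQP multipliers also influence later iterations. A bound on the length of $d^{\rm EQ}$ would interfere with the first example. It would have no effect on Theorem 4.1(a), where $d^{\rm EQ}=0$. For convex problems satisfying Assumption 2.1, it suffices to form $y$ with the IQP multipliers, which are already available.

All our results concern exact arithmetic. The open set in Theorem 3.5 depends on the tolerance, and the example of Section 4 is claimed to be stable only with respect to the starting point. We have not determined whether the modified update gives global convergence on nonconvex problems.
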